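# The Trade-off between Queries and Computation in Comparison-Based Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much computation is needed to search nearly optimally with an oracle that reports which of two objects is closer to a hidden target. For priors with doubling constant $c$, rank nets come within a factor $O(c^6)$ of the optimal number of queries. We show that, under the Exponential Time Hypothesis and for every large fixed $c$, beating the factor $c^2/(4000\log c)$ on databases of $n$ objects takes time $n^{\log n/(\log\log n)^{O(1)}}$. This holds even if the prior is uniform, the search may fail half of the time, and some strategy finds every target with $(1+\epsilon)\log n$ queries. The bound is nearly tight in both respects: a factor $O(c^2\log c)$ is attainable in polynomial time, and a factor $1+\epsilon$ in time $n^{O(\log n)}$.

## 1. Introduction

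A user has in mind one of the $n$ objects of a database. The database shows her pairs of objects, and she says which member of each pair is closer to her target. Such a search spends two resources: the user's answers, and the computation that chooses the pairs.

Karbasi, Ioannidis and Massoulié (2012a) studied the balance between the two when the target is drawn from a known prior $\mu$. Their algorithm, RankNetSearch, is fast and makes at most $4c^6(1+H(\mu))$ queries in expectation, where $H(\mu)$ is the entropy of the prior and $c$ its doubling constant. It is therefore within a factor $O(c^6)$ of $OPT$, the cost of the best strategy for the given database.[^1] They proposed improving the balance as a direction for further work. They also suggested that the guarantee of Generalized Binary Search (GBS), a factor $O(\log n)$ for uniform priors, could be tightened when queries are comparisons.

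This paper determines how far such improvements can go. A database on which every strategy is expensive does not answer the question, because $OPT$ is then large too. We need databases on which an excellent strategy exists but cannot be found.

Our contributions are as follows. First, we construct such databases. Under the Exponential Time Hypothesis (ETH), it takes time $n^{\log n/(\log\log n)^{O(1)}}$ to decide whether a database can be searched with $1+\epsilon$ queries per bit of entropy or needs $\Omega(c^2/\log c)$. The doubling constant is fixed and the prior is uniform. Letting $c$ grow shows that no efficient algorithm improves the guarantee of GBS by more than a power of $\log\log n$.

Second, we prove the same time bound for Euclidean databases, with $c/\log c$ in place of $c^2/\log c$.

Third, we give two short algorithms showing that the lower bound is nearly tight. For fixed $c$, the trade-off is as follows.

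| Factor from $OPT$ | Time |
|---|---|
| $O(c^2\log c)$ | polynomial time suffices |
| below $c^2/(4000\log c)$ | $n^{\log n/(\log\log n)^{O(1)}}$ is necessary, under ETH |
| $1+\epsilon$ | $n^{O(\log n)}$ suffices |

Thus the exponent of $c$ can be lowered to 2 and no further. A factor $c^{1.99}$ costs almost as much computation as a factor $1.01$.

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 presents the lower bound, Section 5 its Euclidean version, and Section 6 the algorithms. Proofs are in the appendices.

[^1]: They state a factor $O(c^5)$, by comparison with a lower bound that holds for a particular family of databases. We compare with the optimum of the same database, which can be close to $H(\mu)$ however large $c$ is.

## 2. Related Work

Comparison oracles were introduced by Goyal et al. (2008). Karbasi et al. (2011) added the prior and exhibited databases that need $\Omega(cH(\mu)/\log c)$ queries. Our metric is a hierarchy like theirs, with a different geometry at each level. When distances are visible, $O(c^5H(\mu))$ queries suffice (Karbasi et al., 2012b). Kazemi et al. (2018) treat oracles that may abstain. None of these works bounds the time needed to approach the optimal strategy.

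Comparison search is a special case of the optimal decision tree problem. For uniform priors, GBS is within $O(\log n/\log\log n)$ of optimal (Li et al., 2020), which is tight for GBS (Kosaraju et al., 1999; Dasgupta, 2005). Chakaravarthy et al. (2011) proved NP-hardness of a factor $o(\log n)$ for general priors and $4-\epsilon$ for uniform ones; see Szyfelbein (2026) for a recent account. These lower bounds use arbitrary tests. Ours applies to comparisons in a metric of fixed doubling constant, and nearly determines the running time.

Our reduction borrows several ideas. It commits to a probabilistically checkable proof by hashing and derives the verifier's challenge from the commitment, as in the argument systems of Kilian (1992) and Micali (2000). It imitates their random hash function with a generator of Alon et al. (1992), analysed by truncated inclusion–exclusion as in Even et al. (1998). Handling about $\sqrt M$ of a formula's $M$ variables at a time, to obtain quasi-polynomial lower bounds from ETH, goes back to Aaronson et al. (2014).

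## 3. Definitions and Preliminaries

### 3.1. Search through Comparisons

A database is a metric space $(\mathcal N,d)$ with $n\ge2$ objects and a prior $\mu$ of full support. Logarithms are in base 2.

**Comparison Oracle.** On a query $(x,y)\in\mathcal N^2$, the oracle $\mathcal O_t$ of the target $t$ answers $+1$ if $d(x,t)<d(y,t)$ and $-1$ otherwise. We write $OPT$ for the least expected number of queries of an adaptive strategy that always identifies $t\sim\mu$.

**Prior Knowledge and Time.** An algorithm knows $\mu$ and the table of $\mathcal O_z$ for every $z$. Its *time* bounds both its preprocessing and its work per query. Algorithms are deterministic. The lower bounds of Section 4 hold even if they are also given $d$.

### 3.2. Entropy and Doubling Constant

The entropy is $H(\mu)=\sum_x\mu(x)\log(1/\mu(x))$. Since answers are binary, $OPT\ge\max\{1,H(\mu)\}$. Let $B_x(R)$ be the closed ball of radius $R$ around $x$. The doubling constant is the least $c$ such that $\mu(B_x(2R))\le c\,\mu(B_x(R))$ for all $x$ and all $R\ge0$.

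### 3.3. The Hardness Assumption

ETH implies that satisfiability of 3CNF formulas with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ (Impagliazzo et al., 2001). Call a formula *$\eta$-far* if every assignment violates at least an $\eta$ fraction of its clauses. We use the quasi-linear PCP theorem (Ben-Sasson and Sudan, 2008; Dinur, 2007).

**Theorem 1.** *There are constants $\eta>0$ and $A_0\in\mathbb N$ and a polynomial-time map with the following property. It sends a 3CNF formula $\varphi$ with $\nu$ clauses, $\nu$ large, to a 3CNF formula $\psi$ with $M\le\nu(\log\nu)^{A_0}$ clauses. If $\varphi$ is satisfiable then so is $\psi$. Otherwise $\psi$ is $\eta$-far.*

By repeating clauses as evenly as possible and adjusting the constants, we may assume that $M$ is a power of two, that $M\ge\nu$, and that $\psi$ has at most $M$ variables.

## 4. A Lower Bound on Computation

We first build a database whose geometry is expensive to search. We then add a shortcut that can be used only with a satisfying assignment of $\psi$.

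The parameters are an integer $c\ge256$, a rational $\epsilon\in(0,1]$ and a large integer $h$. Put

$$\lambda=\lceil\log h\rceil,\qquad k=\Big\lfloor\frac{\epsilon h}{3c^2\lambda^6}\Big\rfloor,\qquad b=\Big\lceil\frac h{\lambda^3}\Big\rceil,\qquad\beta=2\lambda^3,$$

and let $\ell$ be the power of two in $[c^2\lambda^6,2c^2\lambda^6)$. We assume that

$$M\le kb.\tag{1}$$

This forces $k\ge1$, and hence $c^2\le h$, $\ell\le h$ and $\epsilon h\ge1$. It also gives $M\le h^2$. Asymptotic notation in the construction refers to $h\to\infty$ and is uniform in $c$, $\epsilon$ and $\psi$.

### 4.1. The Database

Let $a$ be the largest power of two with $a+1\le c$, and let $\Sigma$ be an alphabet of $q=a^2$ letters. Give $a$ of the letters weight $\omega=1$ and the others weight $\omega=2$. Set $L=\lfloor h/\log q\rfloor$ and $Z=2^{3h}/q^L$, a power of two that is at least $2^{2h}$. The database is the disjoint union of

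$$T=\Sigma^L\times\{0,\dots,Z-1\}\qquad\text{and}\qquad P=\{0,\dots,2^{3h-2}-1\},$$

with the uniform prior. Thus $n=\frac54 2^{3h}$ and $\mu(P)=\frac15$. We call $u$ the *address* and $s$ the *seed* of $(u,s)\in T$. Each object of $T$ also has a distinct $3h$-bit name.

For distinct integers $s,s'\ge0$, let $\delta(s,s')=2^j$, where $j\ge0$ is the highest bit position at which they differ. Put $D_i=Z8^{L-i}$ and $\Delta=2^{3h}$. Distances between distinct objects are

$$\begin{aligned}
d((u,s),(u,s'))&=\delta(s,s'),\\
d((u,s),(u',s'))&=D_i\,\omega(u_i)\,\omega(u'_i)&&\text{if $u,u'$ first differ at position }i,\\
d(p,p')&=\delta(p,p')&&\text{for }p,p'\in P,\\
d(t,p)&=\Delta+f_p(t)&&\text{for }t\in T,\ p\in P.
\end{aligned}$$

Here $f_0\equiv\frac12$, and the functions $f_p:T\to\{0,1\}$ for $p\ge1$ are *probes*, to be chosen below. For a target $t\in T$, the query $(0,p)$ reveals $f_p(t)$.

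**Lemma 1.** *For any choice of probes, $d$ is a metric and the doubling constant is at most $c$.*

The proof is in Appendix A. The letters of weight 1 let a ball grow by the factor $q\approx c^2$ over two doublings of its radius.

A *prefix test* asks whether the address begins with a given string. The next lemma, proved in Appendix B, says that comparisons offer nothing beyond prefix tests and probes.

**Lemma 2.** *A deterministic strategy with at most $r$ comparisons can be converted into a decision tree of depth at most $3r$ over prefix tests and probes. For each target $(u,s)\in T$ that the strategy finds, the tree outputs $u$.*

### 4.2. Hiding a Strategy

Using (1) and dummy variables, split the variables of $\psi$ into $k$ groups of size $b$. We introduce two kinds of *boxes*:

- an *assignment box* $(i,\sigma)$ for each group $i$ and each assignment $\sigma\in\{0,1\}^b$ to it;
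- a *list box* $\mathbf v$ for each list $\mathbf v=(v_1,\dots,v_k)$ of $\beta$-bit strings.

Each box $w$ has two *labels*, a *combination* $\kappa_w\in\{0,\dots,\ell-1\}$ and a *token* $\tau_w\in\{0,1\}^\beta$. Together the labels occupy $B=2^{o(h)}$ bits, which depend on the target's seed as follows. Read $s\bmod 2^{2h}$ as a pair $(\xi,\zeta)$ of elements of $\mathbb F_{2^h}\cong\mathbb F_2^h$. For $0\le j<B$, the $j$-th label bit is the inner product $\langle\xi^j,\zeta\rangle$.

**Opening Probes.** For each box $w$, value $z$ and index $j\le\beta$, we include the indicators of

$$\kappa_w=z\qquad\text{and of}\qquad\kappa_w=z\ \wedge\ (\text{bit $j$ of $\tau_w$ is }1).$$

These allow a token to be read with at most $\ell+\beta$ queries. The cost of finding the combination keeps a strategy from reading enough tokens to exploit the short seed.

**Decoding Probes.** A string $\rho\in\{0,1\}^\beta$ names $\lambda^2$ clauses: cut it into pieces of $2\lambda$ bits and reduce each modulo $M$. A uniform $\rho$ names independent uniform clauses. Let $I(\rho)$ be the set of at most $3\lambda^2$ groups that contain their variables.

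For each list $\mathbf v$, each $\rho$, and each choice of assignments $(\sigma_i)_{i\in I(\rho)}$ *that satisfies the clauses named by $\rho$*, consider the condition

$$\tau_{\mathbf v}=\rho\quad\text{and}\quad\tau_{(i,\sigma_i)}=v_i\ \text{ for all }i\in I(\rho).\tag{2}$$

For each $j\le3h$, we include the probe that equals 1 exactly when (2) holds and bit $j$ of the target's name is 1.

There are at most $3h\cdot2^{\beta k+\beta+3\lambda^2b}=2^{o(h)}$ decoding probes and $2^{o(h)}$ opening probes. We assign them to distinct objects $p\ge1$ and set the remaining $f_p$ to zero. The whole database can be built in time $2^{O(h)}$.

**Lemma 3.** *If $\psi$ is satisfiable, some strategy finds every target with at most $(1+\epsilon)\log n$ queries.*

**Lemma 4.** *If $\psi$ is $\eta$-far, every randomized strategy that is correct with probability at least $1/2$ makes at least $qL/96$ queries in expectation.*

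The proofs are in Appendices C and D. A list of tokens commits a strategy to one assignment before it learns which clauses will be checked. If the check fails, the strategy is left to guess the address letter by letter.

### 4.3. The Lower Bound

Let $A=A_0+13$.

**Theorem 2.** *Assume ETH, and fix an integer $c\ge256$ and a rational $\epsilon\in(0,1]$. Consider databases with uniform prior and doubling constant at most $c$. No algorithm running in time $n^{O(\log n/(\log\log n)^A)}$ distinguishes between the following cases.*

*(a) Some strategy finds every target with at most $(1+\epsilon)\log n$ queries.*

*(b) Every strategy that is correct with probability at least $1/2$ makes at least $\dfrac{c^2}{4000\log c}\log n$ queries in expectation.*

**Corollary 1.** *Under the same assumptions, fix $\alpha<c^2/(4000\log c)$. No search algorithm with time $n^{O(\log n/(\log\log n)^A)}$ makes at most $\alpha\cdot OPT$ expected queries on all these databases, even if it may fail on half of the targets.*

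The construction also applies when $c$ grows with $n$.

**Corollary 2.** *Under ETH, no polynomial-time search algorithm is within a factor $O(\log n/(\log\log n)^A)$ of $OPT$ on all databases with uniform prior.*

All three statements are proved in Appendix E. Corollary 2 applies in particular to GBS and to its faster variants.

## 5. Euclidean Databases

The experiments of Karbasi et al. (2012a) use Euclidean distances, in up to several thousand dimensions. The time bound persists in Euclidean space, with a smaller gap.

**Theorem 3.** *For sufficiently large $c$, Theorem 2 and Corollary 1 hold for databases that are subsets of a Euclidean space of unrestricted dimension, given by their comparison tables, with $c/(600\log c)$ in place of $c^2/(4000\log c)$.*

The proof is in Appendix F.

## 6. Nearly Matching Algorithms

In this section the prior is arbitrary, and $c\ge2$ is a known upper bound on its doubling constant. Let $C=\lceil2c^2\ln(2c^5)\rceil$.

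Algorithm 1 follows the outline of RankNetSearch: build a small set, find its member nearest to the target, and repeat. The set is chosen to hit balls of a prescribed mass, a greedy form of the sampling used by Karger and Ruhl (2002). Every step uses only $\mu$ and the comparison tables.

> **Algorithm 1**
>
> Start with $V=\mathcal N$ and any object $x$. Repeat the following until $V=\{x\}$, then return $x$.
>
> 1. Let $U=\{y: d(z,y)<d(z,x)\text{ for some }z\in V\}$ and $\theta=\mu(U)/(2c^2)$.
> 2. For each object $z$, let $G_z$ be the smallest ball around $z$ of mass at least $\theta$. Let $Y=\{z:G_z\subseteq U\}$.
> 3. Start with $\mathcal R=\emptyset$. Repeat $C$ times: add to $\mathcal R$ an object $y$ maximizing $\mu\{z\in Y: y\in G_z,\ G_z\cap\mathcal R=\emptyset\}$.
> 4. With at most $C$ queries, find a member $x'$ of $\mathcal R\cup\{x\}$ nearest to the target.
> 5. Keep in $V$ only the objects to which $x'$ is a nearest member of $\mathcal R\cup\{x\}$. Set $x\leftarrow x'$.

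**Theorem 4.** *(i) Algorithm 1 runs in polynomial time and finds each target $t$ with at most $C\log(2/\mu(t))$ queries. It is therefore within a factor $2C=O(c^2\log c)$ of $OPT$.*

*(ii) For $\epsilon\in(0,1]$, a strategy with at most $(1+\epsilon)OPT$ expected queries can be computed in time $n^{O(C\epsilon^{-1}\log n)}$.*

The proof is in Appendix G. Part (ii) uses exhaustive search to a limited depth, as do Li et al. (2020). It also shows that the hardness in Corollary 1, for $\alpha>1$, cannot be strengthened to NP-hardness unless NP has quasi-polynomial algorithms.

## 7. Conclusion

Under ETH, the best factor from the optimum that efficient comparison search can guarantee is $c^{2+o(1)}$, and doing substantially better takes time $n^{(\log n)^{1-o(1)}}$. Our bounds leave a gap of $O(\log^2c)$ in the factor and a power of $\log\log n$ in the exponent of the time. For Euclidean databases, we have only placed the exponent of $c$ between 1 and 2.

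## A. Proof of Lemma 1

**Triangle inequality.** The distance $\delta$ is an ultrametric. This handles triples in $P$ and triples with a common address.

For any other triple in $T$, let $i$ be the first position at which the addresses do not all agree. If the three letters there are distinct, the inequality follows from $\omega\omega'\le\omega+\omega'$, which holds for weights in $\{1,2\}$. If two of the letters agree, two sides are equal and at least $D_i$, and the third is at most $D_i/2$.

Both $T$ and $P$ have diameter at most $\Delta/2$. For $T$, this is because $4D_1=Z8^L/2\le Zq^L/2$. A triangle meeting both parts thus has two sides in $[\Delta,\Delta+1]$ and one in $[1,\Delta/2]$, and satisfies the inequality.

**Doubling.** A ball of radius $R\ge\Delta/2$ contains the whole part of its centre, so its mass is at least $1/5$. If $R<\Delta/2$, the balls of radii $R$ and $2R$ both lie in that part. Distances there are powers of two, so it suffices to compare consecutive powers of two.

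Under $\delta$, doubling the radius at most doubles a ball. This covers centres in $P$, and radii up to $Z/2=D_L/2$ in $T$. Around $(u,s)$, the balls of radii $D_i/2,\ D_i,\ 2D_i,\ 4D_i$ have the following sizes, in units of $Zq^{L-i}$:

$$1,\ a,\ a^2,\ a^2\quad\text{if }\omega(u_i)=1,\qquad\qquad1,\ 1,\ a+1,\ a^2\quad\text{if }\omega(u_i)=2.$$

As $4D_i=D_{i-1}/2$, these lists cover all remaining radii up to the diameter of $T$. Every ratio is at most $\max\{5,a+1\}\le c$. □

## B. Proof of Lemma 2

Consider a query $(x,y)$ and a target $(u,s)\in T$. If exactly one of $x,y$ is in $T$, that one is closer. If both are in $P$, two probes determine the answer.

Suppose both are in $T$, with addresses $u',u''$ that first differ at position $i$. Test whether $u$ begins with $u'_{<i}$, with $u'_{\le i}$, and with $u''_{\le i}$. If the first test fails, the two distances are equal. If the second succeeds, $x$ is closer, and if the third succeeds, $y$ is closer. Otherwise the distances compare as the known numbers $\omega(u'_i)$ and $\omega(u''_i)$ do.

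Finally, if $x$ and $y$ share an address $u'$, test whether $u=u'$. If so, stop and output it. If not, the distances are equal.

When the strategy outputs an object of $T$, the tree outputs its address. □

## C. Proof of Lemma 3

One query, with an object from each part, tells which part contains the target. In $P$, we find its bits from the highest down, each time comparing two objects that share the known bits and differ in the next. This takes $3h-2$ queries.

In $T$, let $(\sigma_1,\dots,\sigma_k)$ satisfy $\psi$. Read $v_i=\tau_{(i,\sigma_i)}$ for every $i$, and then read $\rho=\tau_{\mathbf v}$. This costs at most
$$(k+1)(\ell+\beta)\le2k\cdot3c^2\lambda^6\le2\epsilon h$$
queries. The assignments $(\sigma_i)_{i\in I(\rho)}$ satisfy the clauses named by $\rho$, so the corresponding decoding probes exist, and (2) holds. These $3h$ probes reveal the target's name. The total is at most $1+2\epsilon h+3h\le(1+\epsilon)\log n$. □

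## D. Proof of Lemma 4

Let $Q=qL/8$ and $K=\lceil h/\lambda^6\rceil$. Since $16\le q\le c^2$,

$$Q\le c^2h/32\le h^2\qquad\text{and}\qquad Q/\ell\le K/32.\tag{3}$$

Write $\Pr_s$ for probability when the labels come from a uniform seed, and $\Pr_*$ when they are independent and uniform. An event is *simple* if it is a conjunction of equalities, each fixing the value of one label, and of at most $Q$ inequalities of the form $\kappa_w\ne z$. We need three auxiliary results.

**Lemma 5.** *Every simple event $E$ satisfies $\Pr_s[E]\le\Pr_*[E]+2^{-h/\lambda^2}$.*

*Proof.* The parity of a nonempty set of label bits is $\langle g(\xi),\zeta\rangle$ for a nonzero polynomial $g$ of degree less than $B$. Given $\xi$, it is uniform unless $g(\xi)=0$. Its bias is therefore at most $B2^{-h}$. The indicator of a consistent conjunction of equalities is an average of signed parity characters. Hence its probabilities under $\Pr_s$ and $\Pr_*$ differ by at most $B2^{-h}$.

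Write $E=F\setminus\bigcup_iF_i$, where $F$ is a conjunction of equalities and the $F_i$ are at most $Q$ distinct events of the form $\kappa_w=z$. Put $F_I=F\cap\bigcap_{i\in I}F_i$ and $J=2\lceil h/\lambda^2\rceil$. As $J$ is even, the Bonferroni inequalities give, under any distribution,

$$\Pr[E]\le\sum_{|I|\le J}(-1)^{|I|}\Pr[F_I]\le\Pr[E]+\sum_{|I|=J}\Pr[F_I].$$

If $|I|=J$, then $F_I$ is empty or fixes $J$ distinct combinations, so $\Pr_*[F_I]\le\ell^{-J}$. Use the left inequality for $\Pr_s$ and the right one for $\Pr_*$. By (3) and $J\ge K$,

$$\Pr\nolimits_s[E]-\Pr\nolimits_*[E]\le\binom QJ\ell^{-J}+(Q+1)^JB2^{-h}\le(e/32)^J+2^{-h+o(h)}\le2^{-h/\lambda^2}.\qquad\square$$

Fix a decision tree of depth at most $Q$ over prefix tests and probes, defined arbitrarily on inconsistent answers. Its *muted run* is the path obtained by answering 0 to every decoding probe and answering all other tests truthfully.

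**Lemma 6.** *Suppose $\psi$ is $\eta$-far, and fix an address $u$. With probability $1-o(1)$ over the seed, the muted run equals the true run.*

*Proof.* Say that a box $w$ *opens* at the first step of the muted run that submits an opening probe for $w$ with $z=\kappa_w$. Before that step, all its opening probes return 0. Halt the run as soon as $K$ boxes have opened.

The *record* of the run lists the steps at which boxes open, together with their tokens. It determines every answer, and hence the run. There are at most $(Q+1)^K2^{\beta K}$ records. The occurrence of a given record is a simple event: it fixes the labels of the opened boxes and excludes the wrong combinations that were tried.

Under $\Pr_*$, a box that has just opened has a uniform token given everything earlier. The token of a box that never opens is uniform given the whole record. We bound four events under $\Pr_*$.

*(E1) $K$ boxes open.* Condition on all tokens. A prescribed set of $K$ opening steps then determines $K$ distinct boxes and the combinations they must have. So the probability is at most $\binom QK\ell^{-K}\le(e/32)^K$.

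*(E2) An assignment box opens, and its token equals the token of an assignment box opened earlier or an entry of a list box opened earlier.* Each opening must avoid at most $Kk$ values. The probability is at most $K^2k2^{-\beta}$.

*(E3) A list box $\mathbf v$ opens, and $\sigma^{\mathbf v}$ satisfies all clauses named by $\tau_{\mathbf v}$.* Here $\sigma^{\mathbf v}$ is the following assignment. Group $i$ receives the value $\sigma$ of the first previously opened box $(i,\sigma)$ with token $v_i$, or zeros if there is no such box. This assignment is fixed before $\tau_{\mathbf v}$ is revealed, so the probability is at most $K(1-\eta)^{\lambda^2}$.

*(E4) The run submits a decoding probe whose condition (2) holds and involves a box that never opens.* For each record, and each submitted decoding probe involving such a box, choose one such box. Add to the record's event the equality that (2) demands of its token. The resulting simple events cover (E4), and their probabilities sum to at most $Q2^{-\beta}$.

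All four bounds are $o(1)$, and (E1)–(E3) are unions of record events. So the four events are covered by at most $(Q+1)^{K+1}2^{\beta K}=2^{O(h/\lambda^3)}$ simple events whose probabilities under $\Pr_*$ sum to $o(1)$. By Lemma 5, their probabilities under $\Pr_s$ sum to at most
$$o(1)+2^{O(h/\lambda^3)-h/\lambda^2}=o(1).$$

Now suppose that none of the four events occurs, so in particular the run is not halted. Assume that it submits a decoding probe for which (2) holds. As (E4) fails, all the boxes in (2) open at some point. As (E2) fails, each $(i,\sigma_i)$ opens before $\mathbf v$ and is the only opened assignment box with token $v_i$. Hence $\sigma^{\mathbf v}$ agrees with $\sigma_i$ for all $i\in I(\rho)$, and so satisfies the clauses named by $\rho=\tau_{\mathbf v}$. This is (E3), a contradiction.

Thus 0 is the true answer to every decoding probe in the muted run. □

**Lemma 7.** *A tree of depth at most $Q$ that uses only prefix tests outputs a uniformly random address correctly with probability $o(1)$.*

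*Proof.* Append a last test, asking whether the output is the address. Simulate the tests by guessing letters while maintaining a confirmed prefix of $u$. A test decided by this prefix needs no guess. For any other test, guess its remaining letters in order, stopping at the first wrong one.

If the output is correct, the sequence of verdicts ends with its $L$-th right guess and contains at most $Q$ wrong guesses. This sequence determines $u$. The probability of a correct output is therefore at most

$$q^{-L}\binom{Q+L}L\le\Big(\frac e8+\frac eq\Big)^L\le\Big(\frac{3e}{16}\Big)^L.$$

This is $o(1)$, since $L\ge\lfloor h/\lambda\rfloor$. □

To prove Lemma 4, take a deterministic strategy with at most $Q/3$ comparisons and apply Lemma 2. For a fixed seed, the muted run of the resulting tree depends on $u$ only through prefix tests. By Lemma 7, it outputs $u$ with probability $o(1)$. By Lemma 6, so does the true run. Counting all of $P$ as successes, the strategy is correct with probability at most $1/5+o(1)\le1/4$.

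By averaging, any randomized strategy stops correctly within $Q/3$ queries with probability at most $1/4$. If it is correct with probability at least $1/2$, it makes more than $Q/3$ queries with probability at least $1/4$. Its expected cost is then at least $Q/12=qL/96$. □

## E. Proofs of Theorem 2 and Its Corollaries

We have $a>(c-1)/2\ge2c/5$, $\log q\le2\log c$ and $\log n=3h+O(1)$. Hence

$$\frac{qL}{96}\ge(1-o(1))\frac{c^2\log n}{3600\log c}\ge\frac{c^2\log n}{4000\log c}.$$

Given $\varphi$ with $\nu$ clauses, apply Theorem 1 and build the database. Whenever (1) holds and $h$ is large, Lemmas 1, 3 and 4 show that a satisfiable $\varphi$ leads to case (a) and an unsatisfiable one to case (b).

**Theorem 2.** Take $h=\lceil\sqrt M\log^5M\rceil$. For large $M$ we have $\lambda\le\log M$, so $kb\ge\epsilon h^2/(6c^2\lambda^9)\ge M$ and (1) holds. Building the database takes time $2^{O(h)}=2^{o(\nu)}$. The logarithm of the supposed running time is

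$$O\big(h^2/\log^Ah\big)=O\big(\nu(\log\nu)^{A_0+10-A}\big)=o(\nu).$$

This contradicts ETH.

**Corollary 1.** Choose $\epsilon$ with $(1+\epsilon)\alpha<c^2/(4000\log c)$. Run the search algorithm on all $n$ targets, with a total budget of $(1+\epsilon)\alpha n\log n$ queries. Accept if it stays within the budget and finds at least half of the targets. This procedure accepts in case (a) and rejects in case (b). It multiplies the time by a polynomial, contradicting Theorem 2.

**Corollary 2.** Take $\epsilon=1$, $h=\lceil\nu/\log\nu\rceil$ and $c=\lfloor(h/\lambda^{A_0+11})^{1/2}\rfloor$. Then $kb=\Omega(h\lambda^{A_0+2})=\Omega(\nu\log^{A_0+1}\nu)$, so (1) holds for large $\nu$. The ratio between the costs in cases (b) and (a) is $\Omega(h/\lambda^{A_0+12})$, which grows faster than $\log n/(\log\log n)^A$. Running the supposed algorithm on all targets would therefore decide $\varphi$ in time $n^{O(1)}=2^{o(\nu)}$. □

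## F. Proof of Theorem 3

Change the construction by letting $q$ be the largest power of two not exceeding $c$ and giving every letter weight 1. Set $d(t,p)=\Delta+\gamma f_p(t)$, for some $\gamma\in(0,1]$.

At $\gamma=0$ these distances form an ultrametric. Every ultrametric on $n$ points is realized by $n$ affinely independent points of $\mathbb R^{n-1}$ (Lemin, 1985). Taking one of the points as origin, the Gram matrix of the others is positive definite and depends continuously on the distances. So $d$ is Euclidean for all small $\gamma>0$. The comparison tables are the same for every $\gamma\in(0,1]$, so the reduction need not compute $\gamma$.

The ball sizes in Appendix A become $1,q,q,q$, and the doubling constant is again at most $c$. The proofs of Lemmas 2–4 apply unchanged, since $16\le q\le c^2$. Finally, $q>c/2$ gives

$$\frac{qL}{96}\ge(1-o(1))\frac{c\log n}{576\log c}\ge\frac{c\log n}{600\log c}.$$

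The rest is as in Appendix E. □

## G. Proof of Theorem 4

**(i)** The target always remains in $V$. Consider one round and let $m=\mu(U)$, which is positive because $V\setminus\{x\}\subseteq U$.

For each $z\in Y$, an object drawn from $\mu$ conditioned on $U$ lies in $G_z$ with probability at least $1/(2c^2)$. Each greedy step therefore hits at least this fraction of the remaining mass of $Y$. As $Y\subseteq U$, after step 3 we have

$$\mu\{z\in Y:G_z\cap\mathcal R=\emptyset\}<me^{-C/(2c^2)}\le\theta/c^3.\tag{4}$$

Let $V'$ be the new value of $V$, and suppose the search continues. Let $z\in V'$ be farthest from $x'$, at distance $r>0$. We claim that $\mu(B_z(3r/4))<\theta$.

Otherwise $G_z$ has radius $g\le3r/4$. For any $z'\in B_z(g/8)$, the ball $B_{z'}(9g/8)$ contains $G_z$, so $G_{z'}\subseteq B_z(5g/4)$. Since $5g/4<r\le d(z,x)$, this last ball lies in $U$, and so $z'\in Y$. By doubling, $\mu(B_z(g/8))\ge\theta/c^3$. By (4), $\mathcal R$ meets $G_{z'}$ for one of these $z'$. A member of $\mathcal R$ is then closer to $z$ than $x'$ is, contradicting $z\in V'$. This proves the claim.

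Both $V'$ and the next set $U$ lie in $B_{x'}(2r)\subseteq B_z(3r)$. By the claim and doubling, this ball has mass less than $c^2\theta=m/2$. Hence, if the search continues after round $j$, then $\mu(t)<2^{-j}$. There are thus at most $\log(2/\mu(t))$ rounds, and the expected cost is at most $C(1+H(\mu))\le2C\cdot OPT$. Each round takes polynomial time.

**(ii)** Let $D=\lceil3C\epsilon^{-1}\log n\rceil$. Consider strategies that follow a tree of depth at most $D$ and then, if the target is still undetermined, run Algorithm 1 from the start. The best such strategy can be found by recursion over queries and answers, in time $(2n^2)^Dn^{O(1)}$.

An optimal tree has depth less than $n$, so we may assume $D<n$. Cut it at depth $D$, and let $p$ be the mass of the targets left undetermined. By Markov's inequality and $OPT\ge1$, the number $p'=\max\{p,1/n\}$ is at most $OPT/D$.

By part (i) and concavity, the undetermined targets add at most $Cp\log(2n/p)$ to the expected cost. This expression increases with $p$ on $(0,1]$, so it is at most

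$$Cp'\log(2n^2)\le\frac{3C\log n}{D}\,OPT\le\epsilon\,OPT.\qquad\square$$
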